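# A UNIFORMLY CONVERGENT WIGNER-ECKART THEOREM FOR STEERABLE KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wigner-Eckart theorem of Cesa, Lang & Weiler (2022) gives a basis of $G$-steerable kernels for any compact group $G$ acting on a space $X$. It is a basis in the $L^2$ sense only: truncation can amplify a kernel without bound, and the expansion of a continuous kernel can diverge at the points where it is sampled. In this work, we strengthen the theorem to uniform convergence. For every compact $G$ and every locally compact, second countable $X$, we recombine the initial steerable basis so that the same formula gives an orthonormal basis whose truncations have norm at most $\sqrt2+\varepsilon$ on every $L^p$, $1\le p\le\infty$, for all feature types at once. The constant $\sqrt2$ is optimal, and the bound drops to $1+\varepsilon$ at the ends of short blocks. On closed manifolds and on the Euclidean ball, the basis is also band-limited, with a bandwidth that is optimal up to a factor independent of the group and of the feature types.

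## 1 INTRODUCTION

A convolutional layer respects a group $G$ of rotations and reflections when its kernel is *$G$-steerable* (Weiler et al., 2018). Building such layers therefore comes down to finding a basis of steerable kernels. Lang & Weiler (2021) found one on each orbit of a compact group. Cesa et al. (2022, Theorem 2.1) extended this to whole $G$-spaces, starting from a steerable basis $\mathcal B$ of scalar functions that can be chosen to be band-limited.

In practice, a kernel is *truncated* to finitely many basis elements and then *sampled* at points. An $L^2$ theorem does not control the outcome. For the $\mathrm C_4$ example of Cesa et al. (2022), the norm of the $m$-th truncation on bounded kernels grows like $\log m$. For axial symmetry on the sphere it grows like $\sqrt m$.

Scalar bases without this defect have been known since Franklin (1928). They do not directly give steerable ones, since averaging a basis over $G$ destroys both orthogonality and independence. Moreover, the dimension of the space of values that a steerable kernel may take at $x$ changes with the stabilizer of $x$.

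**Contributions and Outline** Theorem 2.1 gives a Wigner-Eckart basis that converges uniformly for every continuous kernel, with absolute bounds on its truncations. It needs no smooth structure and no doubling condition, and $G$ need not be a Lie group. Theorem 2.2 adds bandwidth of optimal order on manifolds, uniformly in $G$ and in the feature types. Sec. 3 summarizes the construction. Sec. 5 treats filters on a ball in $\mathbb R^n$ and shows that the constants are sharp. The main proofs are in the Appendix.

## 2 THE THEORY OF UNIFORMLY CONVERGENT STEERABLE BASES

Sec. 2.1 recalls the known basis, and Sec. 2.2 states our results.

### 2.1 $G$-STEERABLE KERNEL SPACES

Let $G$ be a compact group acting continuously on a locally compact, second countable Hausdorff space $X$. Let $\mu$ be an invariant Radon measure of full support. Representations are real and orthogonal. The irrep $\rho_j$ acts on $V_j=\mathbb R^{d_j}$.

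For an input type $\rho_l$ and an output type $\rho_J$, a vectorized kernel $\kappa:X\to V_l\otimes V_J$ is steerable if

$$\kappa(g.x)=(\rho_l\otimes\rho_J)(g)\,\kappa(x)\qquad\forall g\in G,\ x\in X. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\|\kappa\|_p$ for the $L^p(\mu)$ norm of $|\kappa|$. The symbol $C_0$ denotes continuous functions vanishing at infinity.

**Tensor Product and Endomorphisms** The Clebsch-Gordan matrix $\mathrm{CG}^{j(lJ)}_s$ projects $V_l\otimes V_J$ onto its $s$-th copy of $V_j$. The endomorphism algebra $\mathbb E_j$ of $\rho_j$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. We use its standard basis $\{c^j_r\}_r$, with $c^j_1=1$. For every unit vector $u\in V_j$, the vectors $c_r^ju$ are orthonormal (Cesa et al., 2022, Lemma C.6).

**Steerable Basis** A steerable basis $\mathcal B=\{Y_{ji}\}$ consists of maps $Y_{ji}:X\to V_j$ with $Y_{ji}(g.x)=\rho_j(g)Y_{ji}(x)$, whose coordinates form an orthogonal basis of $L^2(X)$. The theorem of Cesa et al. (2022) says that the kernels

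$$\kappa_{jisr}=[\mathrm{CG}^{j(lJ)}_s]^T\,c^j_r\,Y_{ji} \tag{2}$$

form a basis of the square-integrable solutions of Eq. 1.

We call $\mathcal B$ *admissible* if its coordinates lie in $C_0\cap L^1$ and span a dense subspace for the norm $\|\cdot\|_\infty+\|\cdot\|_1$. Examples are circular and spherical harmonics, and Hermite functions on $\mathbb R^n$ grouped into irreps. An admissible basis always exists (Lemma A.2).

### 2.2 A WIGNER-ECKART THEOREM WITH UNIFORM CONVERGENCE

**Truncation** Given an ordered orthonormal basis of kernels, $P_m\kappa$ denotes the sum of the first $m$ terms in the expansion of $\kappa$.

**Theorem 2.1** (Uniformly Convergent Basis for $G$-Steerable Kernels). *Let $\mathcal B$ be admissible and let $\varepsilon>0$. There are a steerable basis $\widetilde{\mathcal B}=\{\widetilde Y_{ji}\}$ and an enumeration of the pairs $(j,i)$ with the following properties. Each $\widetilde Y_{ji}$ is a finite linear combination of the maps $c^j_rY_{ji'}$. For all $\rho_l$ and $\rho_J$, the kernels*

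$$\widetilde\kappa_{jisr}=[\mathrm{CG}^{j(lJ)}_s]^T\,c^j_r\,\widetilde Y_{ji}, \tag{3}$$

*ordered by $(j,i)$ and then by $(s,r)$, form an orthonormal basis of the square-integrable steerable kernels. Moreover:*

1. *$\|P_m\kappa\|_p\le(\sqrt2+\varepsilon)\|\kappa\|_p$ for all $m$, all $1\le p\le\infty$ and all steerable $\kappa\in L^p$.*
2. *Among any $d_ld_J$ consecutive values of $m$, there is one for which $\sqrt2+\varepsilon$ can be replaced by $1+\varepsilon$.*
3. *$P_m\kappa\to\kappa$ uniformly for every steerable $\kappa\in C_0$. For $p<\infty$, $P_m\kappa\to\kappa$ in $L^p$ for every steerable $\kappa\in L^p$.*

The proof is in Appendices B and C. It also covers reducible input and output types, with the same constants.

**Bandwidth** Let $X$ be a closed connected Riemannian manifold with its volume measure, and let $G$ act by isometries. A kernel has *bandwidth at most $\lambda$* if its coordinates are combinations of Laplace eigenfunctions with eigenvalues at most $\lambda^2$. Let $E_\lambda$ be the space of such steerable kernels, for given types, and put

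$$\nu_m=\min\{\lambda:\dim E_\lambda\ge m\}.$$

Among any $m$ independent steerable kernels, one has bandwidth at least $\nu_m$.

**Theorem 2.2** (Band-Limited Version). *There is a constant $C_X$, depending only on the manifold $X$, with the following property. Let $0<\varepsilon<1$ and $Q=C_X\varepsilon^{-8}$. For every compact $G$ acting by isometries, with $\mathcal B$ made of Laplace eigenfunctions, the basis in Theorem 2.1 can be chosen so that, for all types:*

1. *The $m$-th kernel has bandwidth at most $Q\max(1,\nu_m)$.*
2. *If $\nu_m>Q$, then $P_m$ fixes $E_{\nu_m/Q}$. Hence, for $1\le p\le\infty$ and steerable $\kappa\in L^p$,*

$$\|\kappa-P_m\kappa\|_p\le(1+\sqrt2+\varepsilon)\inf_{f\in E_{\nu_m/Q}}\|\kappa-f\|_p . \tag{4}$$

The proof is in Appendix D. Two examples with trivial types show that $\mathcal B$ has to be changed.

**Example 1: $\mathrm C_4$ on the Circle** Eq. 2 gives the kernels $1$, $\cos4k\theta$ and $\sin4k\theta$. The truncations are Fourier partial sums, whose norms on $L^\infty$ grow like $\log m$. No reordering makes all continuous expansions converge uniformly, because the system is uniformly bounded (Olevskii, 1975).

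**Example 2: $\mathrm{SO}(2)$ on the Sphere** Eq. 2 gives the Legendre polynomials in the height, and the norms grow like $\sqrt m$ (Gronwall, 1913).

In both examples $d_ld_J=1$, so our basis has norm at most $1+\varepsilon$ at *every* truncation.

## 3 IMPLEMENTATION DETAILS

We cover $X$ with thin invariant cells around orbits. On each cell, the kernels that vary slowly are nearly described by finitely many pointwise orthonormal kernels, which we call a *frame*. Projecting onto these frames is close to a local average and so has norm close to one. We pass to the next scale by adding one fine cell at a time, as in the Haar system. A small correction makes the spaces exactly nested and places them in the span of Eq. 2. Errors do not accumulate, since each transition involves only two scales.

**Algorithm 1** Generate $\widetilde{\mathcal B}$ from $\mathcal B$. Start with $H_0=0$ and repeat for $k=1,2,\dots$

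1. Choose cells and frames that approximate $H_{k-1}$ and the next elements of $\mathcal B$ (Appendix C or D).
2. Correct their span to a space $H_k$ that contains these kernels exactly (Lemma B.3).
3. Extend the basis of $H_{k-1}$ to $H_k$ cell by cell, beginning with the cells that lie on coarse boundaries (Proposition B.4).

**Limitations** The topological assumptions on $X$ are somewhat stronger than those of the $L^2$ theorem, although they include every closed invariant subset of $\mathbb R^n$. We do not claim that the exponent $8$ is optimal, and $C_X$ may be large. The results are theoretical, and we report no experiments.

## 4 RELATED WORKS

The closest work is Cesa et al. (2022), whose formula we keep. It builds on Weiler et al. (2018), Weiler & Cesa (2019) and Lang & Weiler (2021). Garbarz (2026) constructs bases orbit by orbit without Clebsch-Gordan coefficients. Liu & Kileel (2026) compute polynomial generators of equivariant maps, and Siegel et al. (2026) prove approximation rates for equivariant models. These works do not address uniform convergence of orthogonal kernel expansions.

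In the scalar case, Franklin's construction was followed by spline bases on manifolds (Ciesielski & Figiel, 1983) and continuous orthonormal wavelets for doubling measures (Auscher & Hytönen, 2013). Michael & Pełczyński (1966) obtained monotone bases of continuous functions on compact metric spaces, without orthogonality. Orthonormal polynomial bases with linear growth of degree appear in Wojtaszczyk & Woźniakowski (1991). On the circle, Lorentz & Sahakian (1994) reach a bandwidth factor close to one, which is better than our $Q$, at the cost of large truncation norms. We know of no earlier result that combines orthogonality with the bound $1+\varepsilon$ for arbitrary $(X,\mu)$, even when $G$ is trivial.

Several of our tools are classical. We use peaked partitions of unity in the spirit of Michael and Pełczyński, the Krein-Milman-Rutman idea of perturbing a basis into a dense subspace, and de la Vallée Poussin smoothing. The rotation between nearby projections is due to Sz.-Nagy and Kato (Kato, 1966). Cells with thin boundaries go back to David and to Christ (1990).

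## 5 INSTANTIATION OF THE METHOD

### 5.1 FILTERS ON A EUCLIDEAN BALL

**Corollary 5.1.** *Let $X$ be the closed unit ball of $\mathbb R^n$ with Lebesgue measure, let $G\le\mathrm O(n)$ be compact, and let $0<\varepsilon<1$. Let $L_m$ be the least degree at which there are $m$ independent polynomial steerable kernels of the given types. Then there is a basis of the form Eq. 3, satisfying items 1–3 of Theorem 2.1, whose $m$-th kernel is a polynomial of degree at most $C_n\varepsilon^{-8}\max(1,L_m)$. The constant $C_n$ depends only on $n$.*

*Proof.* Let $G\times\mathrm O(2)$ act on $S^{n+1}\subset\mathbb R^n\times\mathbb R^2$. By Archimedes' theorem, the projection $(x,u)\mapsto x$ sends surface measure to a multiple of Lebesgue measure on the ball. Since $|u|^2=1-|x|^2$, the $\mathrm O(2)$-invariant polynomials of degree at most $L$ on the sphere are exactly the polynomials in $x$ of degree at most $L$. Degree $L$ corresponds to bandwidth $\sqrt{L(L+n)}$. Apply Theorem 2.2 and keep the types on which $\mathrm O(2)$ acts trivially. ∎

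### 5.2 SHARPNESS OF THE CONSTANTS

**Proposition 5.2.**

1. *There are a finite $G$, a compact $X$ with a measure $\mu$, and irreducible types with the following property. Every orthonormal basis of continuous steerable kernels in which all continuous kernels have uniformly convergent expansions satisfies $\limsup_m\|P_m\|_{\infty\to\infty}\ge\sqrt2$.*
2. *If $X$ is compact and connected and the types are trivial, every orthonormal basis of continuous steerable kernels has $\|P_m\|_{\infty\to\infty}>1$ for all $m\ge2$.*

Thus in Theorem 2.1 the number $\sqrt2$ cannot be lowered, and $1+\varepsilon$ cannot be replaced by $1$. The proof is in Appendix E.

## 6 CONCLUSIONS

One change of the initial steerable basis turns the Wigner-Eckart expansion into a uniformly convergent one, for every compact group and all feature types. The best universal bound on its truncations is $\sqrt2$, up to $\varepsilon$. On manifolds and balls, the cost is a factor in bandwidth that does not depend on the symmetry.

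# APPENDIX

Section A introduces a norm that controls all feature types at once. Section B turns a sequence of cell systems into a basis. Sections C and D construct the cell systems for Theorems 2.1 and 2.2. Section E proves the lower bounds.

Throughout, $\delta>0$ is smaller than a suitable absolute constant. The constants implied by $O(\cdot)$ are absolute.

## A PRELIMINARIES

Fix a proper invariant metric $d$ on $X$, for example $\sup_g d_0(g.x,g.y)$ with $d_0$ a proper compatible metric. On a manifold we use the Riemannian distance. Let $B(x,t)$ be the closed ball, and let $N(x,t)=G.B(x,t)$ be the *tube* of radius $t$.

**Spaces** The letter $V$ denotes any finite direct sum of irreps, with action $\rho$. The Clebsch-Gordan matrices identify $V_l\otimes V_J$ isometrically with such a sum. Let $\mathcal L(V)$ be the space of square-integrable steerable maps $X\to V$.

A *fibre* $F$ is a family of $\mathbb E_j$-invariant subspaces of the $V_j$, all but finitely many of them zero. Taking it in each summand gives a subspace of every $V$, which we also call $F$. A *cell space* is a finite sum $D=\bigoplus_aF_a$ of fibres with weights $w_a>0$. It carries the norms $(\sum_aw_a|v_a|^p)^{1/p}$ and $\max_a|v_a|$.

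**Operators** An *operator* between these spaces is a family $A=(A_j)$ of linear maps, one for each type $j$, with $A_j$ commuting with $\mathbb E_j$. It acts on a general $V$ summand by summand. Put

$$\|A\|_*=\sup_V\ \sup_{1\le p\le\infty}\|A\|_{p\to p},$$

where the norms are tested on elements of $L^2\cap L^p$.

This norm is complete and submultiplicative. It satisfies $\|A^*\|_*=\|A\|_*$, since $\|\kappa\|_p$ can be computed by pairing with the steerable maps $h\kappa/|\kappa|$, with $h$ invariant. We write $A\approx A'$ if $\|A-A'\|_*=O(\delta)$.

We will use *Schur's test*. Suppose every $A_j$ has a matrix kernel whose operator norm is at most $k(x,y)$, and that $\int k(x,y)\,dx$ and $\int k(x,y)\,dy$ are at most $c$. Then $\|A\|_*\le c$. On cell spaces the integrals are weighted sums.

**Lemma A.1.**

1. *If $\|A\|_*\le2$ and $A^*A\approx1$, then $\widehat A=A(A^*A)^{-1/2}$ is an $L^2$ isometry with the same range as $A$, and $\widehat A\approx A$.*
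2. *If $P\approx P'$ are orthogonal projections with $\|P\|_*\le2$, there is an orthogonal operator $U\approx1$ with $UPU^*=P'$.*

*Proof.* The first claim follows from the binomial series. For the second, put

$$Z=P'P+(1-P')(1-P)=1+(P'-P)(2P-1).$$

Then $Z\approx1$ is invertible and $ZP=P'Z$. So $Z^*Z$ commutes with $P$, and $U=\widehat Z$ works. ∎

**Lemma A.2.** *Admissible bases exist. If $\mathcal B$ is admissible, the maps $c^j_rY_{ji}$ span a dense subspace of the steerable maps $X\to V_j$ in $C_0\cap L^1$.*

*Proof.* By the Peter-Weyl theorem and separability, $C_0\cap L^1$ has an increasing sequence of finite-dimensional invariant subspaces with dense union. Splitting their successive orthogonal complements into irreps gives an admissible basis.

For the second claim, approximate a steerable map by a finite sum $f=\sum L_{j'i}Y_{j'i}$ with arbitrary matrices $L_{j'i}$. Replace $f$ by $\int_G\rho_j(g)^{-1}f(g.x)\,dg$. This does not increase the error, and it turns each $L_{j'i}$ into an intertwiner. Schur's lemma finishes the proof. ∎

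## B FROM CELL SYSTEMS TO BASES

### B.1 CELL SYSTEMS

**Definition B.1** (Cell System). A *cell system* with *margin* $\tau>0$ consists of finitely many cells $a$, each with the following data.

1. A continuous invariant *bump* $\varphi_a\ge0$, supported in a tube $N(x_a,t_a)$. We require $\sum_a\varphi_a\le1$ and $w_a:=\int\varphi_a\,d\mu>0$.
2. A fibre $F_a$ and a *frame* $\Phi_a(y):F_a\to V$. The frame is an isometry that depends continuously on $y\in N(x_a,t_a)$ and satisfies $\Phi_a(g.y)=\rho(g)\Phi_a(y)$. It acts summand by summand and commutes with each $\mathbb E_j$.
3. A measurable *core* $C_a$ with $\mu(C_a)\ge(1-\delta)w_a$, such that $\varphi_a=1$ within distance $\tau$ of $C_a$.

A second system is *finer* if all its tube radii are at most $\tau/2$. The *synthesis operator* of a system is

$$S:D=\bigoplus_aF_a\to\mathcal L,\qquad Sv=\sum_a\varphi_a\Phi_av_a .$$

**Lemma B.2.** *$\|S\|_*\le1$ and $S^*S\approx1$.*

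*Proof.* We have $|Sv|\le\sum_a\varphi_a|v_a|$, so Jensen's inequality gives the first claim. The $(a,a')$ entry of $S^*S$ is $w_a^{-1}\int\varphi_a\varphi_{a'}\Phi_a^T\Phi_{a'}$. Each diagonal entry is a scalar in $[1-\delta,1]$. The norms of the other entries in row $a$ sum to at most $w_a^{-1}\int\varphi_a(1-\varphi_a)\le\delta$. The weighted column sums obey the same bound by symmetry, and Schur's test applies. ∎

The next lemma turns approximate containment into exact containment.

**Lemma B.3** (Absorption). *Let $T:\mathcal L\to\mathcal L$, $K:\mathcal L\to D$ and $A:D\to\mathcal L$ be operators of finite norm with*

$$\|T-SK\|_*\le\delta,\qquad\|A-S\|_*\le\frac{\delta}{1+\|K\|_*}.$$

*Then there is an isometry $W\approx S$ with*

$$\{f:Tf=f\}\subseteq\operatorname{ran}W\subseteq\operatorname{ran}A+\operatorname{ran}T.$$

*Proof.* The orthogonal projection onto $\operatorname{ran}A$ is $\Pi=\widehat A\widehat A^*$, and $\|\Pi\|_*\le2$. Since $(1-\Pi)A=0$,

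$$(1-\Pi)T=(1-\Pi)\big(T-SK+(S-A)K\big)\approx0 .$$

Hence $\Theta=1-(1-\Pi)T$ is invertible and $\Theta^{-1}A\approx S$. Let $W$ be the normalization of $\Theta^{-1}A$ from Lemma A.1.

If $Tf=f$, then $\Theta f=\Pi f\in\operatorname{ran}A$, so $f\in\operatorname{ran}W$. Conversely, $f=\Theta^{-1}Av$ satisfies $f=Av-\Pi Tf+Tf$, which lies in $\operatorname{ran}A+\operatorname{ran}T$. ∎

### B.2 ADDING ONE CELL AT A TIME

**Proposition B.4.** *Consider a sequence of cell systems, each finer than the one before, with isometries $W_k\approx S_k$. Suppose that the ranges $H_k$ of the $W_k$ increase, and that their union is a dense subspace of the steerable maps in $C_0\cap L^1$ of each type. Then there is a steerable basis for which the kernels in Eq. 3 are an orthonormal basis and satisfy items 1–3 of Theorem 2.1 with $\varepsilon=O(\delta)$. Each $H_k$ is spanned by an initial segment of these kernels.*

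*Proof.* Put $H_0=0$, with the empty cell system. Consider two consecutive systems. We index the coarse cells by $a$ and the fine cells by $b$, and we mark fine objects with a prime.

Call $b$ *interior to $a$* if $\varphi_a=1$ on $\operatorname{supp}\varphi'_b$. Call $b$ a *boundary cell* if it is interior to no $a$. If $\operatorname{supp}\varphi'_b$ meets $C_a$, then each of its points has a translate within distance $\tau$ of $C_a$, so $b$ is interior to $a$. Thus the numbers $t_{ba}=\int\varphi'_b\varphi_a$ satisfy

$$\sum_at_{ba}\le w'_b,\qquad\sum_{b\text{ boundary}}t_{ba}\le\delta w_a. \tag{5}$$

**Step 1: a model for the inclusion.** The operator $\Gamma_*=W'^*W$ is an isometry with $W'\Gamma_*=W$. Put $\Gamma_0=S'^*S$. Then

$$\|\Gamma_0\|_*\le1,\qquad\Gamma_0\approx\Gamma_*,\qquad S'\Gamma_0\approx S.$$

The $(b,a)$ entry of $\Gamma_0$ has norm at most $t_{ba}/w'_b$.

If $b$ is interior to $a$, row $b$ of $\Gamma_0$ has only one entry, a contraction $F_a\to F'_b$. Take $v$ supported at $a$ and compare $S'\Gamma_0v$ with $Sv$ at a point of $C'_b$. Both maps are continuous and $\mu$ has full support, so the $L^\infty$ estimate holds at that point. Both frames are isometries, so the singular values of this entry are $1-O(\delta)$.

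Replace each such entry by its polar part, an isometry $\Gamma_b:F_a\to F'_b$, and call the result $\Gamma$. The weights of the cells interior to $a$ sum to at most $w_a$, so Schur's test gives $\Gamma\approx\Gamma_0\approx\Gamma_*$.

By Lemma A.1, there is an orthogonal $U\approx1$ on $D'$ that carries $\operatorname{ran}\Gamma$ onto $\operatorname{ran}\Gamma_*$. The isometry $W'U$ has norm $1+O(\delta)$. It carries $\operatorname{ran}\Gamma$ onto $H$ and $D'$ onto $H'$. It therefore suffices to find a chain of subspaces from $\operatorname{ran}\Gamma$ to $D'$ whose orthogonal projections obey the required bounds.

**Step 2: the chain.** List the boundary cells first and the interior cells afterwards. For each cell $b$ and each type $j$, choose an orthonormal basis of the $V_j$-part of $F'_b$ consisting of groups $\{c^j_ru\}_r$. If $b$ is interior to $a$, choose each $u$ either in $\Gamma_bF_a$ or orthogonal to it.

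For a given $V$, start from $Z=\operatorname{ran}\Gamma$ and go through the cells and their vectors $u$. For each $u$, adjoin the vectors $c^j_ru$ at cell $b$, in every copy $s$ of $V_j$, one at a time. Skip $u$ if it already lies in $Z$. Each cell contributes at most $\dim V$ steps.

Just before $u$ is treated, the projection $P_Z$ is an operator in the sense of Section A. Let $z$ be the unit vector in the direction of $(1-P_Z)u$. Gram-Schmidt then produces exactly the vectors $c^j_rz$ in each copy of $V_j$. We define the next element $\widetilde Y_{ji}$ to be $W'Uz$. This does not depend on $V$, and it gives kernels of the form Eq. 3.

We use one elementary fact in the next two steps. Suppose $A_1$ and $A_2$ are self-adjoint contractions on every $L^p$ whose values are pointwise orthogonal. Then

$$\|A_1+A_2\|_{p\to p}\le\sqrt2. \tag{6}$$

For $p\ge2$ this is the triangle inequality in $L^{p/2}$, applied to $|A_1v|^2+|A_2v|^2$. For $p\le2$ it follows by duality.

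**Step 3: boundary cells.** Fix $V$. Let $R$ be the cellwise orthogonal projection onto the span of the vectors treated so far, and put $B=(1-R)\Gamma$. Then $Z=\operatorname{ran}R\oplus\operatorname{ran}B$ is an orthogonal sum.

The $(a,a')$ entry of $\Gamma^*R\Gamma$ has norm at most

$$w_a^{-1}\sum_{b\text{ boundary}}t_{ba}t_{ba'}/w'_b .$$

By Eq. 5 and Schur's test, $\Gamma^*R\Gamma$ has norm at most $\delta$ on every $L^p$. Hence $B^*B=\Gamma^*\Gamma-\Gamma^*R\Gamma=1+O(\delta)$, and

$$P_Z=R+B(B^*B)^{-1}B^*=R+(1-R)\Gamma_0\Gamma_0^*(1-R)+O(\delta).$$

The two main terms are contractions with pointwise orthogonal values. By Eq. 6, the norm of $P_Z$ is at most $\sqrt2+O(\delta)$. When a cell has just been completed, the two terms act on disjoint sets of cells, and the norm is at most $1+O(\delta)$.

**Step 4: interior cells.** Now $Z$ contains the whole fibre of every boundary cell. Let $I_a$ be the set of uncompleted cells interior to $a$. When a cell has just been completed, $P_Z$ is the identity on the completed cells, and on each nonempty $I_a$ it is the average

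$$(P_Zv)_b=\Gamma_b\,\frac{\sum_{b'\in I_a}w'_{b'}\Gamma_{b'}^Tv_{b'}}{\sum_{b'\in I_a}w'_{b'}} .$$

This is a contraction on every $L^p$.

Suppose instead that we are partway through a cell $b\in I_a$. The vectors treated at $b$ span $\Gamma_bF^1\oplus F^0$, where $F^1\subseteq F_a$ and $F^0\perp\Gamma_bF_a$. Let $F^2$ be the orthogonal complement of $F^1$ in $F_a$. On $I_a$, the projection $P_Z$ is the sum of two orthogonal projections:

- The first averages the $F^1$-component over $I_a\setminus\{b\}$, and projects onto $\Gamma_bF^1\oplus F^0$ at $b$.
- The second averages the $F^2$-component over $I_a$.

Both are contractions, and their values are pointwise orthogonal. Eq. 6 bounds the norm by $\sqrt2$.

**Step 5: conclusion.** Every truncation has the form $W'UP_ZU^*W'^*$, so Steps 3 and 4 prove items 1 and 2. The bounds extend from $L^2\cap L^p$ to $L^p$ by cutting off to invariant compact sets, since the basis kernels lie in $L^1\cap L^\infty$. Every element of $\bigcup_kH_k$ is fixed by all late truncations. Density and item 1 therefore give item 3, and in particular completeness in $L^2$.

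It remains to see that $\widetilde{\mathcal B}$ is a steerable basis. The matrix $\int\widetilde Y_{ji}\widetilde Y_{j'i'}^T\,d\mu$ is an intertwiner, so it vanishes for $j\ne j'$. For $j=j'$, pairing it with each $c^j_r$ shows that it equals $\delta_{ii'}/d_j$ times the identity. Thus the coordinates are orthogonal. They are complete because, by the Peter-Weyl theorem, the coordinates of steerable maps span a dense subspace of $L^2(X)$. ∎

## C CELL SYSTEMS ON GENERAL $G$-SPACES

### C.1 LOCAL FRAMES

We obtain frames by smoothing along an orbit, so that no slice theorem is needed. Fix $x\in X$ and $\sigma>0$. For $y\in N(x,\sigma/4)$, put

$$k_y(g)=\Big(1-\frac{d(y,g.x)}\sigma\Big)_+,\qquad\Psi(y)=\frac{\int_Gk_y(g)\rho(g)\,dg}{\int_Gk_y(g)\,dg}. \tag{7}$$

Then $\|\Psi(y)\|\le1$ and $\Psi(g.y)=\rho(g)\Psi(y)$. The map $\Psi$ is continuous, uniformly in $V$.

The matrix $M=\Psi(x)$ is symmetric, because $k_x(g)=k_x(g^{-1})$. Let $F$ be the span of its eigenvectors with eigenvalue at least $1/2$, and let $\pi_F$ be the orthogonal projection onto $F$. On $V_j$, the matrix $M$ commutes with $\mathbb E_j$ and is a Fourier coefficient of a bounded function on $G$. By Bessel's inequality, only finitely many such coefficients have norm at least $1/2$. So $F$ is a fibre.

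**Lemma C.1** (Local Frames). *Suppose $t\le\sigma/4$ and $\|\Psi(y)-M\|\le\theta\le1/4$ for all $y\in B(x,t)$ and all $V$. Then there is a frame $\Phi$ with fibre $F$ on $N(x,t)$ such that*

$$\|\Phi(y)-\Phi(y')\|=O(\|\Psi(y)-\Psi(y')\|).$$

*For every continuous steerable $\kappa$ and every $y\in N(x,t)$,*

$$|\kappa(y)-\Phi(y)\pi_F\kappa(x)|\le3\sup_{z\in B(x,\sigma)}|\kappa(z)-\kappa(x)|+O(\theta)\,|\kappa(x)|. \tag{8}$$

*Proof.* On the tube, $A=\Psi(y)|_F$ has singular values in $[1/4,1]$. Put $\Phi(y)=A(A^TA)^{-1/2}$. This is a steerable isometry, and $\Phi(x)$ is the inclusion of $F$. Since $\|1-A^TA\|\le15/16$, the binomial series gives the first estimate.

The vector $M\kappa(x)$ is an average of values $\kappa(g.x)$ with $g.x\in B(x,\sigma)$. Also $|(1-\pi_F)v|\le2|(1-M)v|$ for all $v$. For $y\in B(x,t)$, Eq. 8 now follows from

$$\kappa(y)-\Phi(y)\pi_F\kappa(x)=\big(\kappa(y)-\kappa(x)\big)+(1-\pi_F)\kappa(x)+\big(\Phi(x)-\Phi(y)\big)\pi_F\kappa(x).$$

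The left side of Eq. 8 is invariant in $y$, so the bound holds on the whole tube. ∎

**Bumps** Given a finite list of tubes $N(x_\alpha,t_\alpha)$ and a width $\eta>0$, define

$$\psi_\alpha(y)=\Big(1-\frac{(d(y,G.x_\alpha)-t_\alpha)_+}{\eta}\Big)_+,\qquad\chi_\alpha=\psi_\alpha\prod_{\alpha'<\alpha}(1-\psi_{\alpha'}). \tag{9}$$

Then $\sum_\alpha\chi_\alpha=1-\prod_\alpha(1-\psi_\alpha)\le1$, with equality on the union of the tubes.

**Sampling** For a cell system with centres $x_a$, we write $(K_0\kappa)_a=\pi_{F_a}\kappa(x_a)$.

### C.2 PROOF OF THEOREM 2.1

Enumerate $\mathcal B$, with repetitions if it is finite. Let $\mathcal P$ be the span of the maps $c^j_rY_{ji}$. Suppose we have built a cell system with margin $\tau$ and an isometry with range $H_{k-1}\subseteq\mathcal P$. Let $E$ be the sum of $H_{k-1}$ and the $\mathbb E_j$-span of the $k$-th element of $\mathcal B$. Let $T$ be the orthogonal projection onto $E$. Choose an orthonormal basis of $E$ in each type; together these form a finite set $\{e\}\subset C_0\cap L^1$.

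Take a compact invariant set $\Omega$ and a number $0<\xi\le1/4$, both to be fixed below. Choose $\sigma\le1$ so that $|e(z)-e(x)|\le\xi$ for every $e$ whenever $d(x,z)\le\sigma$. For each $x\in\Omega$, choose $t(x)>0$ such that:

- $2t(x)\le\min(\sigma/4,\tau/2)$;
- Lemma C.1 holds on $N(x,2t(x))$ with $\theta=\xi$;
- the set $\{y:d(y,G.x)=t(x)\}$ has measure zero.

Finitely many of the open tubes of radii $t_a=t(x_a)$ cover $\Omega$. Write $d_a(y)=d(y,G.x_a)$. Go through the tubes in order, and discard $a$ if

$$O_a=\{d_a<t_a\}\cap\{d_{a'}>t_{a'}\text{ for all retained }a'<a\}$$

is empty. The retained closed tubes still cover $\Omega$. Each retained $O_a$ is open and nonempty, so it has positive measure.

Let $\varphi_a=\chi_a$ as in Eq. 9, with $\eta<\min_at_a$, and put

$$C_a=\{d_a\le t_a-\eta\}\cap\{d_{a'}\ge t_{a'}+2\eta\text{ for all }a'<a\}.$$

Then $\varphi_a=1$ within distance $\eta$ of $C_a$. As $\eta\to0$, both $w_a$ and $\mu(C_a)$ tend to $\mu(O_a)>0$. For small $\eta$ we therefore have a cell system with margin $\eta$ and tube radii $2t_a$. It is finer than the previous one.

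Let $\Omega^+$ be the closed $1$-neighbourhood of $\Omega$, which is compact. By Eq. 8,

$$|e-SK_0e|\le|e|\,\mathbf 1_{X\setminus\Omega}+O(\xi)(1+\|e\|_\infty)\,\mathbf 1_{\Omega^+}.$$

Choosing first $\Omega$ large and then $\xi$ small makes this as small as we like in both $L^1$ and $L^\infty$. With $K=K_0T$, the operator $T-SK$ has kernel $\sum_e(e-SK_0e)(x)\,e(y)^T$ in each type. Schur's test then gives $\|T-SK\|_*\le\delta$, and it also gives $\|K\|_*<\infty$.

The operator $S$ is determined by its values on a finite $\mathbb E_j$-basis of each nonzero type of $D$. By Lemma A.2, these values can be approximated in $L^1$ and $L^\infty$ by elements of $\mathcal P$. Extending $\mathbb E_j$-linearly gives an operator $A$ with range in $\mathcal P$. By Schur's test, $\|A-S\|_*$ can be made as small as we like.

Lemma B.3 now gives $W_k\approx S$ with $E\subseteq H_k\subseteq\mathcal P$. The spaces $H_k$ increase to $\mathcal P$. Proposition B.4, with $\delta$ a small multiple of $\min(\varepsilon,1)$, proves the theorem. ∎

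## D BAND-LIMITED CELL SYSTEMS

Let $X$ be a closed connected Riemannian manifold of dimension $n$. In this section, $C$ denotes constants that depend only on $X$.

Fix a smooth $h$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\lambda\ge1$, put $T_\lambda=h(\sqrt\Delta/\lambda)$. This operator commutes with isometries, fixes $E_\lambda$, and maps steerable kernels into $E_{2\lambda}$. Its scalar kernel integrates to one in $y$ and satisfies the standard estimate (Geller & Mayeli, 2009, Sec. 4)

$$|T_\lambda(x,y)|+\lambda^{-1}|\nabla_xT_\lambda(x,y)|\le C\lambda^n(1+\lambda d(x,y))^{-n-2}. \tag{10}$$

Let $\mathcal A_\lambda$ be the integral operator with kernel $\lambda^n(1+\lambda d(x,y))^{-n-1}$. It has norm at most $C$ on every $L^p$, and it preserves invariant functions.

### D.1 ESTIMATES THAT DO NOT DEPEND ON $G$

**Lemma D.1.** *We have $\mu(N(x,2t))\le C\mu(N(x,t))$ for all $x$ and $t$. The map $\Psi$ in Eq. 7 is $C/\sigma$-Lipschitz on $B(x,\sigma/4)$.*

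*Proof.* Take a maximal subset of $G.x$ with mutual distances greater than $2t$. The balls of radius $t$ around its points are disjoint and lie in $N(x,t)$. The balls of radius $4t$ cover $N(x,2t)$. Volume doubling on $X$ gives the first claim.

Let $\beta(t)$ be the Haar measure of $\{g:d(x,g.x)\le t\}$. The set $G.x\cap B(x,2\sigma)$ is covered by at most $C$ balls of radius $\sigma/4$ centred on the orbit. By invariance, $\beta(2\sigma)\le C\beta(\sigma/4)$. For $y,y'\in B(x,\sigma/4)$,

$$\int_Gk_y\ge\tfrac12\beta(\sigma/4),\qquad\int_G|k_y-k_{y'}|\le\frac{d(y,y')}\sigma\,\beta(2\sigma).$$

So the normalized weights in Eq. 7 are $C/\sigma$-Lipschitz as a map into $L^1(G)$. This gives the second claim. ∎

### D.2 PROOF OF THEOREM 2.2

Put $\gamma=c\delta$, where $c>0$ is small and depends only on $X$. For $\lambda\ge1$, set

$$\sigma=\gamma/\lambda,\qquad t=\gamma\sigma,\qquad\eta=\gamma t,\qquad\Lambda=\frac1{\gamma\eta}=\gamma^{-4}\lambda .$$

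**Cells** Choose a maximal family of orbits $G.x_a$ with mutual distances at least $t$, and write $d_a(y)=d(y,G.x_a)$. By Lemma D.1, at most $C$ of these orbits lie within distance $10t$ of any point, and their tubes of radius $t$ have comparable measures.

By the pigeonhole principle, we can choose an inner radius in $[t/8,t/4]$ and an outer radius in $[t,2t]$ for each $a$, with the following property. For both radii $u$, the *shell* $\{|d_a-u|\le3\eta\}$ has measure at most $C\gamma\,\mu(N(x_a,t))$.

List all inner tubes first and all outer tubes afterwards, and apply Eq. 9. Let $\varphi_a$ be the sum of the two functions $\chi_\alpha$ that belong to $a$. Then:

- $\sum_a\varphi_a=1$, since the outer tubes cover $X$.
- $\varphi_a$ is $C/\eta$-Lipschitz and supported in $\{d_a<3t\}$.
- $\varphi_a=1$ on $N(x_a,t/8)$, since the inner cutoffs have disjoint supports. Hence $\mu(N(x_a,3t))\le Cw_a$.

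Let $C_a$ be the set $\{\varphi_a>0\}$ with all shells removed. Within distance $\eta$ of a point outside all shells, every $\psi_\alpha$ is constantly $0$ or constantly $1$. So $\varphi_a=1$ within distance $\eta$ of $C_a$. At most $C$ shells meet the support of $\varphi_a$, so

$$w_a-\mu(C_a)\le C\gamma w_a\le\delta w_a .$$

By Lemma D.1, Lemma C.1 applies on $N(x_a,3t)$ with $\theta\le C\gamma$. We have obtained a cell system with margin $\eta$ and tube radii $3t$.

**Cells approximate low frequencies** Put $T=T_\lambda$ and $K=K_0T$. Let $y\in B(x_a,3t)$ and $z\in B(x_a,\sigma)$. Then $d(y,z)\le1/\lambda$, so Eq. 10 gives

$$|T\kappa(z)|+\lambda^{-1}|\nabla T\kappa(z)|\le C(\mathcal A_\lambda|\kappa|)(y).$$

The right side is invariant, so this holds for all $y\in N(x_a,3t)$. In particular $|(K\kappa)_a|\le C\mathcal A_\lambda|\kappa|$ on the support of $\varphi_a$, and therefore $\|K\|_*\le C$. Applying Eq. 8 to $T\kappa$ and summing with the weights $\varphi_a$ gives

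$$|T\kappa-SK\kappa|\le C\gamma\,\mathcal A_\lambda|\kappa| .$$

Hence $\|T-SK\|_*\le C\gamma\le\delta$.

**Cells are nearly band-limited** Put $A=T_\Lambda S$. The map $\varphi_a\Phi_a$, extended by zero, is locally $C/\eta$-Lipschitz. It is globally so because $X$ is a geodesic space. For $v\in D$, let

$$f=Sv,\qquad u=\sum_a|v_a|\,\mathbf 1_{N(x_a,3t)} .$$

The tubes have bounded overlap and measure at most $Cw_a$, so $\|u\|_p\le C\|v\|_p$. Moreover,

$$|f(y)-f(z)|\le C\,\frac{d(y,z)}\eta\,\big(u(y)+u(z)\big).$$

Since the kernel of $T_\Lambda$ integrates to one, Eq. 10 gives

$$|f-T_\Lambda f|\le\frac C{\Lambda\eta}\,(u+\mathcal A_\Lambda u).$$

Hence $\|A-S\|_*\le C\gamma\le\delta/(1+\|K\|_*)$ when $c$ is small enough.

**Assembling the scales** Put $q=2\gamma^{-4}$ and $\lambda_k=q^{k-1}$. Apply Lemma B.3 at each $\lambda=\lambda_k$. This gives isometries $W_k\approx S_k$ whose ranges satisfy

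$$E_{\lambda_k}\subseteq H_k\subseteq E_{\lambda_{k+1}} .$$

Each system is finer than the one before, because $3t/q\le\eta/2$. The union of the $H_k$ is dense, because $T_\lambda\kappa\to\kappa$ uniformly for continuous $\kappa$ by Eq. 10. So Proposition B.4 applies, with $\delta$ a small multiple of $\varepsilon$. Put $Q=q^2=C_X\varepsilon^{-8}$.

If $m\le\dim H_1$, the $m$-th kernel has bandwidth at most $q$, and $\nu_m\le q$. Otherwise $\dim H_k<m\le\dim H_{k+1}$ for some $k\ge1$, and then

$$\lambda_k<\nu_m\le\lambda_{k+2}=Q\lambda_k .$$

The $m$-th kernel has bandwidth at most $Q\lambda_k\le Q\nu_m$, and $P_m$ fixes $H_k\supseteq E_{\nu_m/Q}$. Finally, Eq. 4 follows from $\kappa-P_m\kappa=(1-P_m)(\kappa-f)$ for $f\in E_{\nu_m/Q}$. ∎

## E LOWER BOUNDS

*Proof of Proposition 5.2, item 1.* Let $G$ be the dihedral group of order six. Take the trivial input type and the two-dimensional output type. Let $X=G\times(\{1,2,\dots\}\cup\{\infty\})$, and give the $a$-th orbit mass $w_a=2^{-a^2}$ and the orbit at $\infty$ mass zero. Continuous steerable kernels are then the convergent sequences in $\mathbb R^2$.

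By the Banach-Steinhaus theorem, the norms of the $P_m$ are at most some $L<\infty$. Write $P=P_m$ in $2\times2$ blocks $P_{ab}$. We have

$$\|P_{ab}\|\le L,\qquad w_aP_{ab}=w_bP_{ba}^T,\qquad\sum_a\operatorname{tr}P_{aa}=m .$$

From $P^2=P$ we get

$$\|P_{aa}-P_{aa}^2\|\le\sum_{b\ne a}\|P_{ab}P_{ba}\|\le L^2\sum_{b\ne a}2^{-|a^2-b^2|}\le4L^22^{-a}.$$

The block $P_{aa}$ is symmetric with eigenvalues in $[0,1]$. Each eigenvalue is therefore within $8L^22^{-a}$ of $0$ or $1$.

Fix a large $a_0$. For $a\le a_0$, the block $P_{aa}$ tends to the identity as $m\to\infty$. Take $m$ large and odd. Rounding the eigenvalues of all diagonal blocks changes their sum by less than one, so the rounded sum is $m$. Hence some $a>a_0$ has one eigenvalue near $1$ and one near $0$. Let $u$ and $v$ be the corresponding orthonormal eigenvectors.

Let $\kappa$ equal $u$ at $a$ and $v$ elsewhere, so that $\|\kappa\|_\infty=1$. The truncations converge to the identity, uniformly on the unit ball of the two-dimensional space of constant sequences. Therefore

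$$(P\kappa)(a)=v+o(1)+P_{aa}(u-v)=u+v+o(1)+O(L^22^{-a_0}).$$

Since $|u+v|=\sqrt2$, the claim follows by letting $m\to\infty$ and then $a_0\to\infty$. ∎

*Proof of Proposition 5.2, item 2.* Let $p(x,y)$ be the continuous kernel of $P_m$. Suppose the norm of $P_m$ is at most one, so that $\int|p(x,y)|\,d\mu(y)\le1$ for all $x$. Let $x_0$ maximize $p(x,x)$, and call the maximum $M>0$. By the Cauchy-Schwarz inequality, $|p(x_0,y)|\le M$. So

$$M=\int p(x_0,y)^2\,d\mu(y)\le M\int|p(x_0,y)|\,d\mu(y)\le M .$$

Equality forces $|p(x_0,\cdot)|$ to take only the values $0$ and $M$. Since $X$ is connected, it equals $M$ everywhere. Hence $M\mu(X)\le1$, and $m=\int p(x,x)\,d\mu(x)\le1$. ∎
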